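# FAST SOLUTION OF KKT SYSTEMS ON GRIDS WHEN THE INVERSE IS COMPRESSIBLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonsingular linear systems of order $N$ with local coupling on a $d$-dimensional grid, in particular KKT systems with a singular (1,1) block. We give a deterministic algorithm whose cost is bounded in terms of the numerical ranks of the far-field blocks of the inverse. It requires no symmetry, no definiteness, and no invertible submatrices. If the ranks grow polylogarithmically with the accuracy, the cost is nearly linear. If this is known only away from $q$ exceptional grid points, the cost is $N+q^{\omega(1-1/d)}$, where $\omega$ is an exponent for matrix multiplication. This bound holds for Poisson source inversion when the (1,1) block has nullity $q$, and for Gauss–Newton systems with $q$ point data and a scalar diffusion operator of bounded contrast. In two dimensions, a smaller exponent of $q$ would give a faster solver for dense, polynomially conditioned systems. All costs refer to exact arithmetic. They omit factors polylogarithmic in $N$, the condition number, the problem parameters and the accuracy.

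**1. Introduction.** The Karush–Kuhn–Tucker (KKT) conditions for minimizing a quadratic function under linear equality constraints form a linear system

$$\mathcal K x\equiv\begin{pmatrix}A&B\\ B^T&0\end{pmatrix}x=f. \tag{1.1}$$

When $A$ is invertible, the system can be reduced to its Schur complement. Golub & Greif [14] asked how to solve it efficiently when only $\mathcal K$ is known to be nonsingular. If $A$ has small nullity $q$, they set aside $q$ unknowns, estimate them by a Lanczos procedure, and solve a smaller system for the rest. This becomes expensive as $q$ grows, and they then turn to an augmented Lagrangian. Their main example is a geophysical inverse problem, in which $A$ is singular because the field is measured at only some of the grid points.

In this report we take up their question for systems posed on a grid. Let $\Omega=\{1,\dots,n\}^d$, where $d\ge2$ is fixed and $n\geq 2$ is a power of two. Each point carries between $1$ and $b$ unknowns, with $b$ fixed, and equally many equations. A *grid matrix* couples only points at distance at most one in the maximum norm. We denote its order by $N$.

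Throughout, $\mathcal K$ is scaled so that $\|\mathcal K\|\le1$ in the 2-norm, and a bound $\kappa\ge\|\mathcal K^{-1}\|$ is given. Solving the system means computing $\mathcal K^{-1}f$ with relative error at most $\varepsilon<1$. We count exact arithmetic operations, square roots and comparisons. We fix $\omega\in(2,3]$ such that matrices of order $s$ can be multiplied in $O(s^\omega)$ operations. The symbol $\tilde O$ hides powers of $\log(\kappa N/\varepsilon)$.

Our first result, Theorem 2.3, is that *every* nonsingular grid system can be solved in

$$\tilde O\Big(N+\sum_P r_P^{\,\omega}\Big) \tag{1.2}$$

operations. The sum is over the dyadic subcubes $P$ of $\Omega$. The number $r_P$ is the numerical rank of the block of $\mathcal K^{-1}$ that connects $P$ with the exterior of the concentric cube of twice the side, at a tolerance $\varepsilon(\kappa N)^{-O(\log N)}$. The algorithm is told nothing about these blocks. Thus the mere existence of a compressed form of the inverse yields a fast solver.

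Our second result, Theorem 3.2, concerns matrices whose ranks are known to be polylogarithmic only away from $q$ grid points. At those points the equations are arbitrary. Then (1.2) is at most

$$\tilde O\big(N+q^{\omega(1-1/d)}\big). \tag{1.3}$$

We verify the hypothesis for three classes of KKT systems built on scalar diffusion operators. In them $q$ measures, respectively, the number of constraints, the number of data, and the nullity of the (1,1) block. The regularization parameter enters only through its logarithm. With ordinary matrix multiplication the cost is nearly linear up to $q=N^{2/3}$ in the plane and $q=N^{1/2}$ in space. It is also nearly linear in space if the $q$ points lie on a Lipschitz surface.

Several lines of earlier work are relevant. Nested dissection [13, 18] costs $O(N^{\omega(1-1/d)})$ whatever $q$ is. Deflation and capacitance matrix methods [8, 14] lead to a dense system of order $q$, and forming it by $q$ solves costs at least $qN$. If a hierarchical representation of that system is available, it can be embedded in a sparse one, as in [10]. Preconditioners for singular leading blocks are studied in [6]. Robust preconditioners for limited observations [19, 20] leave a fourth order problem to be solved. Alger et al. [1] identify scalability with the amount of data as a central difficulty, and obtain quantitative bounds for source inversion with spectral filtering regularization. Provably nearly linear solvers are known for diagonally dominant and for coercive elliptic problems [23, 25].

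The existence of low-rank approximations to inverses of elliptic matrices goes back to Bebendorf & Hackbusch [4]; see also [5, 12]. Turning such results into algorithms has required further assumptions. The theory of hierarchical LU factors [15] uses the inverses of principal submatrices. The cost estimates in [22, 24] assume that intermediate Schur complements remain compressible, and the method of [17] needs products with the inverse. We know of no earlier bound that uses the ranks of $\mathcal K^{-1}$ alone. Our algorithm borrows the restricted update of Cai & Sarkis [9] and the local spectral spaces of Babuška & Lipton [3], which were combined in a two-level method in [26]. We replace the local boundary value problems by regularized rectangular least squares problems, which can be nested to any depth.

The algorithm is presented in Section 2. In Section 3 we estimate the effect of exceptional points, and in Section 4 we treat the three classes of KKT systems. Section 5 shows that for $d=2$ the exponent in (1.3) is tied to that of dense linear systems. Section 6 contains conclusions.

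**2. A multilevel reduction of the system size.** We write $M[X,Y]$ for the submatrix with rows in $X$ and columns in $Y$, and $\operatorname{rank}_\delta M$ for the number of singular values of $M$ that exceed $\delta$.

**2.1. Motivation.** Suppose we try to determine the solution on a set $P$ from the equations on a somewhat larger set $P'$. The square block $\mathcal K[P',P']$ may be useless. For instance, if $A=0$ and $B$ is the cyclic shift on a ring, then $\mathcal K$ is orthogonal, yet the block that belongs to any proper arc is singular.

The *rectangular* system formed by the rows in $P'$, however, is always consistent. Any solution of it, extended by zero, differs from the true solution by $\mathcal K^{-1}$ applied to a vector that vanishes on $P'$. If the local solution has moderate norm, its error on $P$ is therefore close to a space whose dimension is the numerical rank of a far-field block of $\mathcal K^{-1}$. We set these directions aside, as the null directions are set aside in [14], and repeat the process on larger sets.

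**2.2. The algorithm.** The grid is not needed at this stage. A *hierarchy* of depth $J\ge1$ and degree $c$ consists of nested partitions of $\{1,\dots,N\}$ into *cells*, at levels $0,\dots,J$, with a reflexive and symmetric adjacency relation on each level. We require the following.

- A cell of level $0$ has at most $c$ elements, any other cell has at most $c$ children, and level $J$ has a single cell.
- Each cell is adjacent to at most $c$ cells, and adjacent cells have adjacent parents.
- $\mathcal K[Q_1,Q_2]=0$ for nonadjacent cells $Q_1,Q_2$ of the same level.

For a cell $P$ of level $k+1$, let $P'$ be the union of the level $k$ cells adjacent to a child of $P$. Let $P''$ be the union of the level $k$ cells adjacent to a cell in $P'$. The rows in $P'$ involve only unknowns in $P''$. Put

$$\tau=\varepsilon\,(4c\kappa\sqrt N)^{-J},\qquad r_P=\operatorname{rank}_\tau \mathcal K^{-1}[P,\overline{P'}], \tag{2.1}$$

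where the bar denotes the complement. For the top cell, $r_P=0$.

We construct matrices $U_k$ with $N$ rows and orthonormal columns. They are block diagonal with respect to the cells of level $k$, so each column belongs to one cell. If $a$ is a vector of coefficients and $Y$ is a union of cells, $a_Y$ denotes the coefficients that belong to $Y$.

*Setup.* Start with $U_0=I$. Given $U_k$ and a cell $P$ of level $k+1$, let $F_P$ be the submatrix of $\mathcal KU_k$ with rows in $P'$ and columns belonging to $P''$. Define

$$H_P=F_P^TF_P+\tau^2I,\qquad \|y\|_{H_P}^2=\|F_Py\|^2+\tau^2\|y\|^2. \tag{2.2}$$

Let $T_P$ be the principal block of $H_P^{-1}$ that belongs to $P$. Perform Cholesky elimination on $T_P$ in the natural order, skipping every index whose current pivot is at most $4\kappa^2$. Let $R_P$ be an orthonormal basis for the columns of $T_P$ whose indices were accepted. Set

$$R_k=\operatorname{diag}(R_P),\qquad U_{k+1}=U_kR_k.$$

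*Solution.* Start with $x_0=0$. For $k=0,\dots,J-1$:

1. For each cell $P$ of level $k+1$, compute $w^P=H_P^{-1}F_P^T(f-\mathcal Kx_k)_{P'}$.
2. Assemble the vector $z_k$ whose block on $P$ is $(w^P)_P$.
3. Set $x_{k+1}=x_k+U_kz_k$.

The output is $x_J$. The matrices $U_k$ and $F_P$ need not be formed, as we show below.

**2.3. Estimates of the error and the cost.** We first connect the local matrices with the global inverse.

LEMMA 2.1. *The eigenvalues of $T_P$ are at most $\tau^{-2}$, and at most $r_P$ of them exceed $2\kappa^2$.*

*Proof.* The first claim follows from $H_P\succeq\tau^2I$. For the second, let $y$ be a coefficient vector on $P''$, extend it by zero, and put $u=U_ky$. Then $(\mathcal Ku)_{P'}=F_Py$, and the remaining part $g$ of $\mathcal Ku$ satisfies $\|g\|\le\|y\|$. Hence

$$u_P=\mathcal K^{-1}[P,P']\,F_Py+\mathcal K^{-1}[P,\overline{P'}]\,g.$$

The last matrix is within $\tau$ of a matrix of rank $r_P$, and $g$ depends linearly on $y$. Since $\kappa\ge1$, all $y$ in a subspace of codimension at most $r_P$ satisfy

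$$\|y_P\|=\|u_P\|\le\kappa\|F_Py\|+\tau\|y\|\le\sqrt2\,\kappa\|y\|_{H_P}.$$

Let $E$ be the restriction $y\mapsto y_P$. The matrix $T_P=EH_P^{-1}E^T$ has the same nonzero eigenvalues as $H_P^{-1/2}E^TEH_P^{-1/2}$. The Courant–Fischer theorem completes the proof. □

LEMMA 2.2. *The matrix $R_P$ has at most $2r_P\log_2(1/\tau)$ columns, and for every coefficient vector $y$ on $P''$,*

$$\|(I-R_PR_P^T)y_P\|\le2\kappa\sqrt N\,\|y\|_{H_P}. \tag{2.3}$$

*If $T_P$ has order $s$, then $R_P$ can be computed from it in $O(s^\omega)$ operations.*

*Proof.* Let $\mathcal I$ be the set of accepted indices and $j=|\mathcal I|$. The determinant of $T_P[\mathcal I,\mathcal I]$ is the product of the accepted pivots. By interlacing and Lemma 2.1,

$$(4\kappa^2)^j\le\det T_P[\mathcal I,\mathcal I]\le\tau^{-2r_P}(2\kappa^2)^j,$$

which gives the bound on $j$. Next write

$$T_P=T_P[:,\mathcal I]\,T_P[\mathcal I,\mathcal I]^{-1}\,T_P[\mathcal I,:]+S.$$

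The matrix $S$ is positive semidefinite. Its diagonal entries are at most $4\kappa^2$, because a skipped pivot can only decrease afterwards. Thus $\|S\|\le4\kappa^2N$. The projector $\Pi=I-R_PR_P^T$ annihilates the first term, so

$$\|\Pi EH_P^{-1/2}\|^2=\|\Pi T_P\Pi\|\le4\kappa^2N.$$

This is (2.3).

To find $\mathcal I$, process the first half of the indices recursively, eliminate the accepted ones from the second half, and process the second half recursively. Inverses and Cholesky factors of positive definite matrices cost $O(s^\omega)$ [7], and hence so does this recursion. A Cholesky factorization of the Gram matrix of $T_P[:,\mathcal I]$ then gives $R_P$. □

We can now state the main result.

THEOREM 2.3. *Let $\mathcal K$ be any real matrix with $\|\mathcal K\|\le1$ and $\|\mathcal K^{-1}\|\le\kappa$, given with a hierarchy of depth $J$ and degree $c$. For every $f$ the algorithm returns $x_J$ with*

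$$\|x_J-\mathcal K^{-1}f\|\le\varepsilon\|\mathcal K^{-1}f\|.$$

*With $\tau$ and $r_P$ as in (2.1), the setup and each solution cost, respectively,*

$$O\Big(JN+\log^\omega(1/\tau)\sum_Pr_P^{\,\omega}\Big)\quad\text{and}\quad O\Big(JN+\log^2(1/\tau)\sum_Pr_P^{\,2}\Big) \tag{2.4}$$

*operations. The implied constants are polynomial in $c$.*

*Proof.* Let $x=\mathcal K^{-1}f$. We construct decompositions

$$x-x_k=U_ka_k+e_k,\qquad\theta_k^2:=\|e_k\|^2+\tau^2\|a_k\|^2,$$

starting from $a_0=x$ and $e_0=0$, so that $\theta_0=\tau\|x\|$.

The vector $w^P$ minimizes

$$\Phi(w)=\|F_Pw-(f-\mathcal Kx_k)_{P'}\|^2+\tau^2\|w\|^2,$$

and $\Phi(w)=\Phi(w^P)+\|w-w^P\|_{H_P}^2$. Moreover,

$$(f-\mathcal Kx_k)_{P'}=F_P(a_k)_{P''}+(\mathcal Ke_k)_{P'}.$$

The vector $y^P=(a_k)_{P''}-w^P$ therefore satisfies

$$\|y^P\|_{H_P}^2\le\Phi\big((a_k)_{P''}\big)=\|(\mathcal Ke_k)_{P'}\|^2+\tau^2\|(a_k)_{P''}\|^2.$$

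A cell of level $k$ lies in at most $c^2$ of the sets $P''$. Summing over the cells of level $k+1$ gives

$$\sum_P\|y^P\|_{H_P}^2\le c^2\theta_k^2. \tag{2.5}$$

Put $y=a_k-z_k$. Its block on $P$ is $(y^P)_P$, and $x-x_{k+1}=U_ky+e_k$. We may thus take

$$a_{k+1}=R_k^Ty,\qquad e_{k+1}=e_k+U_k(I-R_kR_k^T)y.$$

By (2.2), (2.3) and (2.5),

$$\tau\|a_{k+1}\|\le c\,\theta_k,\qquad\|e_{k+1}\|\le(1+2c\kappa\sqrt N)\,\theta_k.$$

Hence $\theta_{k+1}\le4c\kappa\sqrt N\,\theta_k$. The top cell has $r_P=0$, so by Lemma 2.2 the matrix $U_J$ has no columns. It follows that $\|x-x_J\|=\theta_J\le\varepsilon\|x\|$.

We turn to the cost. For a cell $Q$ of level $k$, let $D_Q=\mathcal K[Q,:]U_k$, and store only

$$\Gamma_Q=D_Q^TD_Q,\qquad\phi_Q=D_Q^T(f-\mathcal Kx_k)_Q.$$

Both are supported on the coefficients of the cells adjacent to $Q$. At level $0$ they are computed directly. For a cell $P$ of level $k+1$ we have

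$$F_P^TF_P=\sum_{Q\subset P'}\Gamma_Q,\qquad F_P^T(f-\mathcal Kx_k)_{P'}=\sum_{Q\subset P'}\phi_Q,$$

$$\Gamma_P=R_k^T\Big(\sum_{Q\subset P}\Gamma_Q\Big)R_k,\qquad\phi_P=R_k^T\sum_{Q\subset P}(\phi_Q-\Gamma_Qz_k).$$

At the end we evaluate $x_J=z_0+R_0(z_1+R_1(z_2+\cdots))$.

Each local operation involves the coefficients of $c^{O(1)}$ cells, and each cell takes part in $c^{O(1)}$ operations. If $m_Q$ is the number of coefficients of $Q$, the two phases cost $c^{O(1)}\sum_Q(1+m_Q)^\omega$ and $c^{O(1)}\sum_Q(1+m_Q)^2$. There are at most $(J+1)N$ cells. We have $m_Q\le c$ at level $0$, and Lemma 2.2 bounds $m_Q$ at the other levels. □

For a grid matrix, the dyadic cubes form a hierarchy with $J=\log_2n$ and $c=\max(b,3^d)$, two cubes being adjacent if their distance is at most one. Let $X^{+t}$ denote the set of points of $\Omega$ within distance $t$ of $X$. If $P$ has side $h$, then $P'=P^{+h/2}$, and (2.4) gives (1.2). A shallower hierarchy allows a larger tolerance.

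COROLLARY 2.4. *There is a constant $C=C(d,b)$ with the following property. Let $\mathcal K$ be a nonsingular grid matrix and $r\ge1$. Suppose that*

$$\operatorname{rank}_\delta\mathcal K^{-1}[X,\Omega\setminus X^{+h}]\le r$$

*for every dyadic cube $X$, where $h$ is its side.*

*(a) If $\delta\le\varepsilon(\kappa N)^{-C\log N}$, the setup costs $\tilde O(Nr^{\omega-1})$ and each solution costs $\tilde O(Nr)$.*

*(b) If $0<\eta<1$ is fixed and $\delta\le\varepsilon(\kappa N)^{-C/\eta}$, the same bounds hold with an extra factor $N^\eta$.*

*Proof.* For (a), use all dyadic cubes. For (b), use those of sides $2^{\lceil(k/J)\log_2n\rceil}$, $0\le k\le J$. Then $c=O(N^{1/J})$, and a suitable $J=O(1/\eta)$ makes all the powers of $c$ that occur $O(N^\eta)$.

In both cases $\delta\sqrt c\le\tau$ if $C$ is large. The block in (2.1) is a stack of at most $c$ blocks, one for each child of $P$, and each is within $\delta$ of a matrix of rank at most $r$. Thus $r_P\le cr$. Since also $\sum_Pr_P\le JN$, the bounds follow from (2.4). □

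**3. Exceptional points.** From now on we use the full dyadic hierarchy. Let $Z\subset\Omega$ be a set of $q$ points. A dyadic cube $X$ of side $s$ is *clear* if $X^{+s}\cap Z=\emptyset$. Let $\rho(\delta)\ge b$ be a bound on

$$\operatorname{rank}_\delta\mathcal K^{-1}[X,\Omega\setminus X^{+s}]$$

over all clear cubes. We call $\mathcal K$ *regular outside $Z$* if $\rho(\delta)$ can be taken to be a fixed polynomial in $\log(\kappa N/\delta)$ for $0<\delta<1$.

One might expect each exceptional point near $P$ to add to $r_P$. The actual effect is much smaller, because the far field reaches $P$ through any surface that surrounds it, and we are free to choose the surface. We do so by averaging, as in the theory of geometric separators [21]. Let $\nu_s(P)$ be the number of dyadic cubes of side $s$ that meet $Z\cap P'$.

PROPOSITION 3.1. *Let $\mathcal K$ be a nonsingular grid matrix, $P$ a dyadic cube of side $h\geq 2$, and $\delta=\tau/(2\kappa\sqrt N)$. Then*

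$$r_P\le C\rho(\delta)\Big(1+\sum_{s=1,2,4,\dots,h}\frac sh\,\nu_s(P)\Big)\le C'\rho(\delta)\big(1+|Z\cap P'|^{1-1/d}\big), \tag{3.1}$$

*where $C$ and $C'$ depend only on $d$.*

*Proof.* Since $r_P\le bh^d$, we may assume $h\ge8$. For an integer $1\le t\le h/8$, let $\Sigma_t$ be the set of points at distance $t$ or $t+1$ from $P$, and let $\Pi$ be the coordinate projector onto $P^{+t}$.

If $f$ vanishes on $P'$ and $x=\mathcal K^{-1}f$, then $\Pi\mathcal Kx=0$. Hence

$$\Pi x=\mathcal K^{-1}(\mathcal K\Pi-\Pi\mathcal K)x.$$

The commutator has norm at most $2$ and involves only points of $\Sigma_t$. Therefore

$$\mathcal K^{-1}[P,\overline{P'}]=M_t\,\mathcal K^{-1}[\Sigma_t,\overline{P'}],\qquad\|M_t\|\le2\kappa. \tag{3.2}$$

Partition $\Omega$ into dyadic cubes of side $h/8$, and keep subdividing every cube that is neither clear nor a single point. Call the resulting cubes *pieces*. Any dyadic cube $X$ of side $s\le h/8$ that meets $P^{+(h/8+1)}$ satisfies

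$$X^{+s}\subset P^{+3h/8}\subset P'. \tag{3.3}$$

So for each piece $X$ that meets $\Sigma_t$, the block $\mathcal K^{-1}[X,\overline{P'}]$ is within $\delta$ of a matrix of rank at most $\rho(\delta)$. For a single point this holds because $\rho\ge b$. Suppose $j_t$ pieces meet $\Sigma_t$. Stacking their approximations gives an error of at most $\delta\sqrt N$, and (3.2) yields $r_P\le j_t\,\rho(\delta)$.

We now count the pieces that meet $P^{+(h/8+1)}$. There are $O(1)$ of side $h/8$. A piece of side $s<h/8$ has a parent that is not clear. By (3.3), that parent is adjacent to a dyadic cube of side $2s$ that meets $Z\cap P'$. There are thus at most $6^d\nu_{2s}(P)$ such pieces. A piece of side $s$ meets $\Sigma_t$ for at most $s+1$ values of $t$. Averaging $j_t$ over the $h/8$ values of $t$ proves the first inequality.

For the second, let $j=|Z\cap P'|$, which we may assume positive. Then $\nu_s(P)\le\min\{j,(3h/s)^d\}$. Splitting the sum at $s=hj^{-1/d}$ leaves two geometric series, each of size $O(j^{1-1/d})$. □

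We call $Z$ *thin* if $\nu_s(P)=O((h/s)^{d-1})$, uniformly in $P$ and $s\le h$. This holds if $Z$ lies within a bounded distance of a bounded number of Lipschitz graphs with bounded Lipschitz constants.

THEOREM 3.2. *Let $\mathcal K$ be a nonsingular grid matrix that is regular outside a set $Z$ of $q$ points. Then the setup and each solution cost, respectively,*

$$\tilde O\big(N+q^{\omega(1-1/d)}\big)\quad\text{and}\quad\tilde O\big(N+q^{2-2/d}\big). \tag{3.4}$$

*If $Z$ is thin and $d\le3$, both costs are $\tilde O(N)$, even for $\omega=3$. The algorithm does not need to know $Z$.*

*Proof.* For the $\delta$ of Proposition 3.1 we have $\rho(\delta)=\tilde O(1)$. On each level, $\sum_P|Z\cap P'|\le3^dq$. Both $\omega(1-1/d)$ and $2(1-1/d)$ are at least one, so (2.4) and (3.1) give (3.4).

If $Z$ is thin, only $O((n/h)^{d-1})$ cubes $P$ of side $h$ have $Z\cap P'\ne\emptyset$. For these, the first inequality in (3.1) gives $r_P=\tilde O(h^{d-2})$. Their contribution to $\sum r_P^3$ is $\tilde O(n/h)$ for $d=2$ and $\tilde O(n^2h)$ for $d=3$. Every other cube has $r_P=\tilde O(1)$. □

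The choice $Z=\Omega$ is always permitted. Up to logarithmic factors, the cost therefore never exceeds the bound for nested dissection.

**4. Systems with a singular (1,1) block.** A *diffusion matrix* acts on scalar grid functions by

$$(Lw)(x)=\sum_{y\sim x}a_{xy}\big(w(x)-w(y)\big)+\sigma_xw(x),\qquad1\le a_{xy}=a_{yx}\le\Lambda,\quad\sigma_x\ge0. \tag{4.1}$$

Here $x$ and $y$ are grid points, and $y$ runs over the axis neighbors of $x$ in $\Omega$. The contrast $\Lambda$ is fixed, and no smoothness is assumed. Both Dirichlet and Neumann conditions are included.

**4.1. Three classes.** Linearizing the inverse problem of [14, §2.3] and dropping second derivatives gives a Gauss–Newton matrix of the form

$$\mathcal K=\left(\begin{array}{cc|c}V&0&L\\0&\beta W&G^T\\ \hline L&G&0\end{array}\right), \tag{4.2}$$

before scaling. We take a diffusion matrix $L$ as the forward operator. The unknowns are the field $u$, the model $m$ and the multiplier $\lambda$, each a scalar grid function. The diagonal matrix $V\succeq0$ weights the data, $\beta W$ with $\beta>0$ is the regularization term, and $G$ is the derivative of the forward equation with respect to the model. We consider the following classes.

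- **(I) Local constraints.** The matrix (1.1) is a grid matrix with one primal unknown at each point. All multipliers are located in $Z$, and the rows at points outside $Z$ are those of a diffusion matrix. At points of $Z$ the rows are arbitrary, so that $A$ may, for example, be cut into floating subdomains.
- **(II) Point data.** In (4.2), $W$ is a diffusion matrix or the identity, and $G$ is any grid matrix. The set $Z$ consists of the points where $V\ne0$.
- **(III) Source inversion.** In (4.2), $L$ is the standard $(2d+1)$-point Dirichlet Laplacian, $W=I$, $G$ is any diagonal matrix, and $V$ has diagonal entries $0$ and $1$. The set $Z$ is any set such that $V$ is constant on each connected component of $\Omega\setminus Z$.

In class (III) we may take for $Z$ the unobserved points, and then $q$ is exactly the nullity of the (1,1) block. We may also take the points along the boundary of the observed region.

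For (4.2) we enlarge $\kappa$, if necessary, so that it also bounds $\|G\|$ and $1/\beta$. If $L$ and $W$ are positive definite, eliminating $u$ and $\lambda$ leaves the matrix $\beta W+G^TL^{-1}VL^{-1}G\succeq\beta W$. In that case $\kappa$ can be taken polynomial in $\beta^{\pm1}$, $\|V\|$, $\|G\|$, $\|L^{\pm1}\|$ and $\|W^{\pm1}\|$.

**4.2. Local estimates.** For a box $Y\subset\Omega$, let $\|w\|_Y$ be the Euclidean norm on $Y$, and let $\|\nabla w\|_Y^2$ be the sum of squared differences over the edges inside $Y$. We need two discrete Caccioppoli inequalities. Constants below depend only on $d$ and $\Lambda$.

LEMMA 4.1. *Let $Y\subset\Omega$ be a box and $s\ge1$ an integer.*

*(a) For a diffusion matrix $L$ and any $w$,*

$$\|\nabla w\|_Y\le Cs^{-1}\|w\|_{Y^{+s}}+s\|Lw\|_{Y^{+s}}.$$

*(b) Let $L$ be the standard Dirichlet Laplacian and $D\succeq0$ any diagonal matrix. If $u=-L\lambda$ and $Lu=D\lambda$ on $Y^{+s}$, then*

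$$\|\nabla\lambda\|_Y\le Cs^{-1}\|\lambda\|_{Y^{+s}}.$$

*Proof.* For any grid function $\chi$, expanding edge by edge gives

$$(\chi w)^TL(\chi w)=(\chi^2w)^TLw+\sum_{\{x,y\}}a_{xy}\big(\chi(x)-\chi(y)\big)^2w(x)w(y). \tag{4.3}$$

With $\chi=\max\{0,1-\operatorname{dist}(\cdot,Y)/s\}$ we obtain

$$\|\nabla w\|_Y^2\le\|w\|_{Y^{+s}}\|Lw\|_{Y^{+s}}+d\Lambda s^{-2}\|w\|_{Y^{+s}}^2,$$

and (a) follows.

Part (b) is trivial for $s<4$. Otherwise, extend $\lambda$ by zero to $\mathbb Z^d$. Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $Y$, vanishes at distance $s/2$ or more from $Y$, and has first and second derivatives $O(s^{-1})$ and $O(s^{-2})$. Put

$$\zeta=s^{-2}\|\lambda\|_{Y^{+s}},\qquad\alpha=\|\chi^2u\|+\zeta,\qquad\gamma^2=(\chi\lambda)^TL(\chi\lambda).$$

By (4.3),

$$\gamma/s\le C\sqrt{\alpha\zeta}. \tag{4.4}$$

Let $v=L(\chi^4\lambda)-\chi^4L\lambda$. Since $u^TL(\chi^4\lambda)=(\chi^4\lambda)^TD\lambda\ge0$, we have $\|\chi^2u\|^2\le u^Tv$. Summing over all $2d$ neighbors of $x\in\Omega$,

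$$v(x)=\sum_{y}\big(\chi^4(x)-\chi^4(y)\big)\big(\lambda(y)-\lambda(x)\big)+\lambda(x)\sum_y\big(\chi^4(x)-\chi^4(y)\big).$$

Each difference of $\chi^4$ is $O\big(s^{-1}(\chi(x)+s^{-1})^3\big)$. The last sum consists of second differences and is $O\big(s^{-2}(\chi(x)+s^{-1})^2\big)$. Also,

$$\chi(x)|\lambda(y)-\lambda(x)|\le|(\chi\lambda)(y)-(\chi\lambda)(x)|+C|\lambda(y)|/s.$$

Consequently,

$$|v(x)|\le C\big(\chi(x)^2+s^{-2}\big)\sum_y\Big(\frac{|(\chi\lambda)(y)-(\chi\lambda)(x)|}{s}+\frac{|\lambda(x)|+|\lambda(y)|}{s^2}\Big).$$

The function $v$ is supported in $Y^{+(s-1)}$, where $u=-L\lambda$ has norm at most $4ds^2\zeta$. The Cauchy–Schwarz inequality now gives $\|\chi^2u\|^2\le C\alpha(\gamma/s+\zeta)$. Using (4.4) and $\zeta\le\alpha$, we get $\alpha^2\le C\alpha^{3/2}\zeta^{1/2}$, so $\alpha\le C\zeta$. Finally, $\|\nabla\lambda\|_Y\le\gamma\le Cs\zeta$ by (4.4). □

The next lemma is a discrete form of the argument of Bebendorf & Hackbusch [4].

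LEMMA 4.2. *Let $t,\ell\ge1$ be integers, $C_1\ge1$ a constant, and $Y\subset\Omega$ a box with sides at most $16t$. There are $O(\ell^{d+1})$ linear functionals with the following property. If they vanish on $w$, and if for some $g\ge0$*

$$\|\nabla w\|_{Y^{+i}}\le C_1s^{-1}\|w\|_{Y^{+(i+s)}}+sg$$

*for all integers $i\ge0$ and $s\ge1$ with $i+s\le t$, then*

$$\|w\|_Y\le2^{-\ell}\|w\|+t^2g.$$

*Proof.* If $t<\ell$, take the values of $w$ on $Y$ as the functionals. Otherwise let $s=\lfloor t/\ell\rfloor$ and $e=\max\{1,\lfloor s/(2C_1)\rfloor\}$. For $0\le j<\ell$, cut $Y^{+js}$ into $O(\ell^d)$ boxes with sides at most $e$. The functionals are the sums over these boxes.

If $e=1$, then $w$ vanishes on $Y$. Otherwise we use the fact that the smallest positive eigenvalue of the graph Laplacian of such a box is at least $4/e^2$. This gives

$$\|w\|_{Y^{+js}}\le\frac{s}{2C_1}\|\nabla w\|_{Y^{+js}}\le\frac12\|w\|_{Y^{+(j+1)s}}+\frac12s^2g.$$

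Chaining these $\ell$ inequalities proves the claim. □

**4.3. The cost.** We now combine the local estimates with Theorem 3.2.

THEOREM 4.3. *Every nonsingular matrix of class (I), (II) or (III) is regular outside $Z$, with $\rho(\delta)=O(\log^{d+1}(\kappa N/\delta))$. The system can therefore be solved within the bounds (3.4), and in $\tilde O(N)$ operations if $Z$ is thin and $d\le3$.*

*Proof.* Let $X$ be a clear cube of side $h$. We may assume $h\ge8$, and we put $t=h/8$. Let $f$ vanish on $X^{+h}$, so that $\mathcal K^{-1}f$ satisfies the homogeneous equations there. It suffices to find $O(\ell^{d+1})$ linear conditions on $f$ under which

$$\|\mathcal K^{-1}f\|_X\le(\kappa N)^{O(1)}2^{-\ell}\|f\|. \tag{4.5}$$

The rank bound then follows from the Courant–Fischer theorem, with $\ell=O(\log(\kappa N/\delta))$.

In class (I), the primal unknown satisfies $Lw=0$ on $X^{+h}$. Lemmas 4.1(a) and 4.2, with $g=0$, give (4.5).

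In class (II), $V$ vanishes on $X^{+h}$, and the equations there are triangular:

$$L\lambda=0,\qquad\beta Wm=-G^T\lambda,\qquad Lu=-Gm.$$

Apply the same two lemmas to the three equations in turn. Under $O(\ell^{d+1})$ conditions,

$$\begin{aligned}
\|\lambda\|_{X^{+4t}}&\le2^{-\ell}\|\lambda\|,\\
\|m\|_{X^{+2t}}&\le2^{-\ell}\|m\|+t^2\beta^{-1}\|G\|\,\|\lambda\|_{X^{+4t}},\\
\|u\|_X&\le2^{-\ell}\|u\|+t^2\|G\|\,\|m\|_{X^{+2t}}.
\end{aligned}$$

For $W=I$ the middle inequality is immediate. Together these imply (4.5).

In class (III), $V$ is constant on $X^{+h}$. If it is zero there, the preceding case applies. If it is one, then on $X^{+h}$

$$u=-L\lambda,\qquad m=-\beta^{-1}G\lambda,\qquad Lu=\beta^{-1}G^2\lambda.$$

Lemmas 4.1(b) and 4.2 give $\|\lambda\|_{X^{+1}}\le2^{-\ell}\|\lambda\|$ under $O(\ell^{d+1})$ conditions. The first two equations then bound $u$ and $m$ on $X$. □

As an example, consider a Gauss–Newton step for recovering a rough conductivity of bounded contrast in a cube, from one experiment with a sensor at every point of the top face. Then $q$ is of order $N^{2/3}$, and the (1,1) block has nullity of order $N$. Forming the system in data space by one solve per sensor takes at least $N^{5/3}$ operations, and classical nested dissection takes $N^2$. The face is thin, so Theorem 4.3 gives $\tilde O(N)$, with polylogarithmic dependence on $\beta$.

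**5. The exponent in two dimensions.** We show that the term $q^{\omega/2}$ reflects the cost of a dense system of order $\sqrt q$. Encodings of general matrices in structured ones are a familiar tool; see [11] for planar determinants, [16] for truss and multicommodity matrices, and [2] for Maxwell's equations. We give a construction in that spirit which keeps track of $q$.

PROPOSITION 5.1. *Let $M$ be a nonsingular matrix of order $\mu$ with entries in $\{0,\pm1\}$ and $\|M^{-1}\|\le\mu^{O(1)}$, and let $v\in\mathbb R^\mu$. For $d=2$ and any grid with $n\ge C\mu$, one can write down in $O(n^2)$ operations a system of class (III) such that:*

*(a) $q=O(\mu^2)$, and $1/\beta$ and $\kappa$ are polynomial in $n/\varepsilon$;*

*(b) its solution, computed to relative accuracy $(\varepsilon/n)^{O(1)}$, contains $M^{-1}v$ to relative accuracy $\varepsilon$.*

*One may arrange that $q$ is the nullity of the (1,1) block. Alternatively, one may arrange that $q$ is the number of data, as in class (II).*

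*Proof.* We choose a set $U$ of points with even coordinate sum and a set $E$ of points with odd coordinate sum. For a function that vanishes on $E$, the equation $Lu=0$ at a point of $E$ says that the neighboring values sum to zero.

Lay out $2\mu$ horizontal tracks, four rows apart, whose endpoints have coordinates divisible by four. Put their even points in $U$ and their odd points in $E$. Along a track the values alternate in sign, so the same value recurs in every fourth column. We call it the value carried by the track.

Consider a square with corners $(0,0)$ and $(4,4)$ in local coordinates, whose lower and upper tracks enter with values $\eta$ and $\xi$. For $\sigma=\pm1$, a *link* adds

$$(2,2),\ (2+\sigma,1)\ \text{ to }U,\qquad(2,3),\ (2+\sigma,2)\ \text{ to }E.$$

The equations give $u(2,4)=-\xi$, $u(2,2)=\xi$ and $u(2+\sigma,1)=-\xi$, and then $u(4,0)=\eta+\sigma\xi$. The upper value is unchanged. A vertically reflected link adds $\pm\eta$ to the upper track instead. For any $a\in\{0,\pm1\}$, four successive squares therefore realize the *crossing*

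$$(\eta,\xi)\mapsto(\eta',\xi)\mapsto(\eta'+\xi,\xi)\mapsto(\eta'+\xi,-\eta')\mapsto(\xi,-\eta'),\qquad\eta'=\eta+a\xi.$$

Let the tracks start, from bottom to top, with $\eta_\mu,\dots,\eta_1,\xi_1,\dots,\xi_\mu$. In round $i+j-1$, cross $\eta_i$ with $\xi_j$, using $a=(-1)^{\mu-j+1}M_{ij}$. At that moment they occupy tracks $\mu-i+j$ and $\mu-i+j+1$, so the crossings in one round use disjoint pairs of tracks. After $2\mu-1$ rounds, the upper tracks carry $\pm\eta_i+(M\xi)_i$. The layout fits in a square of side $O(\mu)$.

Now remove from $U$ the left endpoints of the lower $\mu$ tracks and prescribe the value $0$ there. Also remove the right endpoints of the upper $\mu$ tracks and prescribe the corresponding values $v_i$. Prescribe $0$ at all other points outside $U$. Then $|U|=|E|$, and the equations $(Lu)_E=0$ have a unique solution $u^*$. It has $\xi=M^{-1}v$ and $\|u^*\|\le\mu^{O(1)}\|\xi\|$.

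We claim that $\|L[E,U]^{-1}\|\le\mu^{O(1)}$. A right-hand side with entries of modulus at most one changes each track value by $O(1)$ per round. The map across any number of consecutive rounds has $\infty$-norm at most $\mu+1$. Propagating from zero initial values thus produces values $O(\mu^2)$. The conditions at the right end are restored by a homogeneous solution with $\|M\xi\|_\infty=O(\mu^2)$, and the claim follows.

Let the observed set $\mathcal O$ be either $\Omega\setminus U$ or $E^{+1}\setminus U$, and let $V$ be its indicator. In the first case the nullity is $O(\mu^2)$, and in the second the number of data is. Let $G$ be the indicator of $\Omega\setminus E$. The values of $u^*$ on $\mathcal O$ are prescribed, and (4.2) is the KKT matrix of

$$\text{minimize}\quad\tfrac12\|u-u^*\|_{\mathcal O}^2+\tfrac\beta2\|m\|^2\qquad\text{subject to}\quad Lu+Gm=0.$$

The pair $(u^*,-Lu^*)$ is feasible and $\|L\|\le8$. The minimizer therefore satisfies $\|u-u^*\|_{\mathcal O}\le8\sqrt\beta\,\|u^*\|$. The equations $(L(u-u^*))_E=0$ involve only points of $U\cup\mathcal O$, so

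$$\|u-u^*\|_U\le64\sqrt\beta\,\|L[E,U]^{-1}\|\,\|u^*\|.$$

A choice $\beta=\varepsilon^2\mu^{-O(1)}$ makes this at most $\varepsilon\|M^{-1}v\|/2$. By Section 4.1, $\kappa$ is polynomial in $n/\varepsilon$. Hence so is the ratio of the norm of the KKT solution to $\|M^{-1}v\|$, which proves (b). □

Taking $n=O(\mu)$, a solver of cost $\tilde O(N+q^\alpha)$ for class (II) or (III) in the plane would solve these dense systems in $\tilde O(\mu^2+\mu^{2\alpha})$ operations. We know of no method for them whose exponent is below that of matrix multiplication. This is a conditional statement of optimality, and we make no corresponding claim for $d\ge3$.

**6. Conclusions.** We have shown that the cost of solving a nonsingular grid system is bounded in terms of the far-field ranks of its inverse. Singular diagonal blocks cause no difficulty, because the algorithm inverts only regularized Gram matrices. For the classes of Section 4, the constraints, the data or the nullity of the (1,1) block contribute an additive term $q^{\omega(1-1/d)}$, in place of the product $qN$ that comes from one solve per deflated unknown.

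These are results on arithmetic complexity. The value of $\tau$ in (2.1) is far below double precision for realistic problems, and the logarithmic factors are large. We have not analyzed rounding errors or performed experiments. Regularity also remains to be examined for full Newton matrices and for Maxwell forward operators. By Theorem 3.2, a rank estimate on clear cubes is all that those cases require.

[1] N. Alger, U. Villa, T. Bui-Thanh, and O. Ghattas. A data scalable augmented Lagrangian KKT preconditioner for large-scale inverse problems. *SIAM J. Sci. Comput.*, 39, 2017.

[2] Y. Augenstein. Maxwell's equations are universal for sparse linear algebra. arXiv:2610.38913, 2026.

[3] I. Babuška and R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Model. Simul.*, 9, 2011.

[4] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.*, 95, 2003.

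[5] S. Börm. Approximation of solution operators of elliptic partial differential equations by $\mathcal H$- and $\mathcal H^2$-matrices. *Numer. Math.*, 115, 2010.

[6] S. Bradley and C. Greif. Augmentation-based preconditioners for saddle-point systems with singular leading blocks. arXiv:2206.13624, 2022.

[7] J. R. Bunch and J. E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.*, 28, 1974.

[8] B. L. Buzbee, F. W. Dorr, J. A. George, and G. H. Golub. The direct solution of the discrete Poisson equation on irregular regions. *SIAM J. Numer. Anal.*, 8, 1971.

[9] X.-C. Cai and M. Sarkis. A restricted additive Schwarz preconditioner for general sparse linear systems. *SIAM J. Sci. Comput.*, 21, 1999.

[10] S. Chandrasekaran, P. Dewilde, M. Gu, W. Lyons, and T. Pals. A fast solver for HSS representations via sparse matrices. *SIAM J. Matrix Anal. Appl.*, 29, 2006.

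[11] S. Datta, R. Kulkarni, N. Limaye, and M. Mahajan. Planarity, determinants, permanents, and (unique) matchings. *ACM Trans. Comput. Theory*, 1, 2010.

[12] M. Faustmann, J. M. Melenk, and D. Praetorius. $\mathcal H$-matrix approximability of the inverses of FEM matrices. *Numer. Math.*, 131, 2015.

[13] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 10, 1973.

[14] G. H. Golub and C. Greif. Techniques for solving general KKT systems. Report, SCCM Program, Stanford University, 2000.

[15] L. Grasedyck, R. Kriemann, and S. Le Borne. Domain decomposition based $\mathcal H$-LU preconditioning. *Numer. Math.*, 112, 2009.

[16] R. Kyng and P. Zhang. Hardness results for structured linear systems. arXiv:1705.02944, 2017.

[17] L. Lin, J. Lu, and L. Ying. Fast construction of hierarchical matrix representation from matrix-vector multiplication. *J. Comput. Phys.*, 230, 2011.

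[18] R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.*, 16, 1979.

[19] K.-A. Mardal, B. F. Nielsen, and M. Nordaas. Robust preconditioners for PDE-constrained optimization with limited observations. *BIT*, 57, 2017.

[20] K.-A. Mardal, J. Sogn, and S. Takacs. Robust preconditioning and error estimates for optimal control of the convection-diffusion-reaction equation with limited observation in isogeometric analysis. arXiv:2012.13003, 2020.

[21] G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 44, 1997.

[22] V. Minden, K. L. Ho, A. Damle, and L. Ying. A recursive skeletonization factorization based on strong admissibility. *Multiscale Model. Simul.*, 15, 2017.

[23] H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Review*, 59, 2017.

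[24] H. Pouransari, P. Coulier, and E. Darve. Fast hierarchical solvers for sparse matrices using extended sparsification and low-rank approximation. *SIAM J. Sci. Comput.*, 39, 2017.

[25] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 35, 2014.

[26] A. Strehlow, C. Ma, and R. Scheichl. Fast-convergent two-level restricted additive Schwarz methods based on optimal local approximation spaces. Preprint, 2024.
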